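# The Minimax Error of Federated Temporal Difference Learning under Environment and Computation Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated temporal difference (TD) learning with linear function approximation when agents face different environments and perform different, time-varying numbers of local iterations. The Heterogeneous Federated TD (HFTD) algorithm converges in this setting, but the slowest agents of each round govern its error. We determine the minimax error up to universal constants, under both I.I.D. and Markovian sampling. It is the value of an explicit optimization problem over aggregation weights, and it depends on the schedule only through each agent's total number of iterations. We give a single-pass algorithm, with the per-sample cost and message size of HFTD, that attains this value after an explicit burn-in. HFTD can miss it by an unbounded factor for every admissible step size. The formula also gives the exact fraction of stragglers that a federation can afford to ignore.

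## 1 Introduction

Policy evaluation is a basic step of reinforcement learning (RL), and TD learning is its standard method. Because one agent may collect data too slowly, federated RL lets several agents learn a common value function model through a server. These agents usually differ both in their environments and in their speeds.

The paper [HFTD] treats the two differences together. Agent $i\in\{1,\dots,N\}$ takes $K_{i,t}$ local steps in round $t$, and the server averages the normalized updates. The error is shown to vanish, with sample complexity $\mathcal O(1/(N\varepsilon^2))$ for mean squared error $\varepsilon$. For equal numbers of local steps, $\tilde{\mathcal O}(1/(N\varepsilon))$ is now known (Mangold et al., 2024; Zhu et al., 2025).

Unequal numbers of local steps are less well understood. The variance term of HFTD is proportional to $\hat K_t=\frac1N\sum_i 1/K_{i,t}$. Thus an agent that is slow now cannot compensate by being fast later, and a fast agent cannot stand in for a similar slow one. We ask two questions: 1) What is the smallest achievable error for a given schedule and level of heterogeneity? 2) Can an algorithm as cheap as HFTD achieve it?

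Our contributions are as follows.

- **An algorithm.** Weighted Recentered TD (WRTD) uses $\mathcal O(d)$ memory per agent, $\mathcal O(d)$ work per sample and no projection, where $d$ is the number of features. The per-round variance that dominates HFTD enters its mean squared error only quadratically (Theorem 1).
- **The minimax error.** We prove upper and lower bounds that match in the sample counts, mixing times, noise, conditioning and both heterogeneity parameters (Theorems 2 and 4). Not knowing the heterogeneity costs at most a logarithmic factor at a fixed confidence level (Theorem 3).
- **Consequences for stragglers.** We locate the threshold below which stragglers can be dropped (Corollary 2). We also prove that HFTD itself is suboptimal (Proposition 1).

Table 1: Guarantees for federated TD learning in heterogeneous environments.

| Algorithm | Vanishing error | Unequal, varying $K_{i,t}$ | Markovian sampling | Matching lower bound |
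|---|---|---|---|---|
| HFTD | ✓ | ✓ | ✓ | × |
| SCAFFLSA (Mangold et al., 2024) | ✓ | × | × | × |
| FedHSA (Zhu et al., 2025) | ✓ | × | ✓ | × |
| This paper | ✓ | ✓ | ✓ | ✓ |

## 2 Related Work

**Temporal Difference Learning.** Bhandari et al. (2018) give finite-time bounds for one agent. WRTD combines known devices. Iterate averaging goes back to Polyak & Juditsky (1992). Recentering is due to Johnson & Zhang (2013), and was used for optimal policy evaluation by Khamaru et al. (2020) and Li et al. (2021). The latter also use mini-batches with a burn-in.

**Federated Learning.** Normalized averaging, and the $\chi^2$ measure of the bias caused by reweighting, appear in Wang et al. (2020). Su et al. (2023) find the minimax error floor when an adversary drops a fraction $q$ of the clients. They assume $\beta\sqrt q\le0.1$ in our notation, and note that any constant below one suffices. Allouah et al. (2023) find the Byzantine breakdown point under the same dissimilarity condition. Like theirs, our hard instances vary both curvature and offset.

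**Federated Reinforcement Learning.** Besides the works in Table 1, Naskar et al. (2025) obtain parameter-free rates, Levin et al. (2026) study Gaussian approximation, and Labbi et al. (2026) study personalization. To our knowledge, none determines the optimal error for unequal speeds.

**Distributed Optimization and Estimation.** Tyurin & Richtárik (2023) and Tyurin (2024) find optimal time complexities for workers of unequal speeds, with either identical or unrestricted objectives. Tyurin (2026) shows that bridging these two cases is difficult. Our rate interpolates between them for policy evaluation. The duality behind our lower bound follows Donoho (1994). When all agents share one system matrix, the choice of weights is a familiar bias–variance problem; see de Chaisemartin (2021) and Kwon & Sun (2025).

## 3 Preliminaries

**Policy Evaluation.** A fixed policy induces, for agent $i$, an irreducible aperiodic chain $P_i$ on a common finite state space, with stationary law $\pi_i$. A sample is a transition $O=(s,r,s')$, where the law of the reward $r$ depends on $(i,s,s')$. The discount factor is $\gamma\in[0,1)$.

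**TD Learning with Linear Function Approximation.** For features $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|\le1$, the TD direction is
$$g(\theta;O)=r\phi(s)-A(O)\theta,\qquad A(O)=\phi(s)\big(\phi(s)-\gamma\phi(s')\big)^\top .$$
Its stationary mean for agent $i$ is $\bar g_i(\theta)=b_i-A_i\theta$. We write $\bar A=\frac1N\sum_iA_i$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\asymp$ and $\lesssim$ hide universal constants.

## 4 Weighted Recentered Temporal Difference Learning

As in [HFTD], the target is the root $\theta^*$ of $\bar g=\frac1N\sum_i\bar g_i$. In round $t\le T$, agent $i$ processes $K_{i,t}\ge1$ new samples, for a total of $n_i=\sum_tK_{i,t}$. The schedule is deterministic, and the agents sample independently.

Each agent has a mixing time $\tau_i$ and a burn-in length $B_i$. Under I.I.D. sampling, $\tau_i=1$ and $B_i=0$.

WRTD splits the rounds into consecutive epochs: $JM$ short ones, one long one, and $JM$ more short ones. In epoch $e$, agent $i$ discards its first $B_i$ samples and averages $g(\theta;O)$ over the remaining $m_{i,e}\ge1$. The server combines these averages with a probability vector $w$ to obtain $\hat g_e(\theta)$. There is one exchange per epoch.

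**Algorithm 1** (WRTD). *Input:* $\theta^0$, $w$, $J\ge1$, $M$, and the epochs.

A *stage* with direction $H$ starts at a point $\theta_0$. Over the next $M$ short epochs it sets $\theta_{k+1}=\theta_k+H_e(\theta_k)$. It returns $\frac1M\sum_{k=0}^{M-1}\theta_k$, from which the next stage starts.

1. From $\theta^0$, run $J$ stages with $H_e=\hat g_e$. Call the result $\tilde\theta$.
2. In the long epoch, compute $y=\hat g_{\rm long}(\tilde\theta)$.
3. From $\tilde\theta$, run $J$ stages with $H_e(\theta)=y+\hat g_e(\theta)-\hat g_e(\tilde\theta)$. Output the result $\hat\theta$.

### 4.1 I.I.D. Sampling

Here the samples of agent $i$ are independent, with $s\sim\pi_i$.

**Assumption 1 (Noise at the Solution).** There is $\sigma>0$ with $\mathbb E\|g(\theta^*;O)-\bar g_i(\theta^*)\|^2\le\sigma^2$ for every agent $i$.

**Assumption 2 (Heterogeneity).** There are $\beta\ge1$ and $\kappa\ge0$ such that, for all $x$,
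$$\frac1N\sum_i\|A_ix\|^2\le\beta^2\|\bar Ax\|^2,\qquad \frac1N\sum_i\|\bar g_i(\theta^*)\|^2\le\kappa^2 .$$

**Assumption 3 (Conditioning).** There are $0<\mu\le\ell\le2$ with $\|A_i\|\le\ell$ and $\|\bar Ax\|\ge\mu\|x\|$ for all $i$ and $x$.

These follow from the hypotheses of [HFTD], with $\ell=2$ and $\mu=\lambda/2$ in its notation. In particular, it assumes
$$\tfrac1N\textstyle\sum_i\|\bar g_i(\theta)\|^2\le\beta^2\|\bar g(\theta)\|^2+\kappa^2 ,$$
and Assumption 2 consists of the cases $\theta\to\infty$ and $\theta=\theta^*$. Conversely, Assumption 2 implies this inequality with constants $(1+\epsilon)\beta^2$ and $(1+1/\epsilon)\kappa^2$, for any $\epsilon>0$.

Let
$$\mathcal A=\Big\{a\in\mathbb R^N:\ \tfrac1N\textstyle\sum_ia_i=1,\ \ \tfrac1N\sum_ia_i^2\le\beta^2,\ \ \max_i a_i\le\ell/\mu\Big\}.$$
The variance, imbalance and gain of a probability vector $w$ are
$$V(w)=\sum_i\frac{w_i^2\tau_i}{n_i},\qquad \chi(w)=\Big(N\sum_iw_i^2-1\Big)^{1/2},\qquad G(w)=\min_{a\in\mathcal A}\langle w,a\rangle .$$
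Our rate is
$$\rho=\min_w\Psi(w),\qquad \Psi(w)=\frac{\sigma\sqrt{V(w)}+\kappa\chi(w)}{\mu\,G(w)},\tag{1}$$
with $\Psi(w)=\infty$ if $G(w)\le0$. We always have $1-\sqrt{\beta^2-1}\,\chi(w)\le G(w)\le1$. The uniform vector $u$ has $\chi(u)=0$ and $G(u)=1$.

**Theorem 1 (WRTD).** Let Assumptions 1–3 hold, and let $G(w)>0$, $M=\lceil8/(\mu G(w))\rceil$ and $D\ge\|\theta^0-\theta^*\|$. Put
$$V_0=\sum_i\frac{w_i^2\tau_i}{m_{i,\rm long}},\qquad W=\max_{e\ \rm short}\sum_i\frac{w_i^2\tau_i}{m_{i,e}} .$$
If $MW\le48^{-2}$ and $5\sqrt{V_0}\le\mu G(w)$, then
$$\|\hat\theta-\theta^*\|_{L^2}\le18\,\frac{\sigma\sqrt{V_0}+\kappa\chi(w)}{\mu G(w)}+144\,\sigma MW+9\cdot2^{-J}(D+\sigma).\tag{2}$$

**Remark 1.** The first term depends only on each agent's total work in the long epoch, so the agents need never be fast at the same time. The short epochs enter through $W$ rather than $\sqrt W$.

**Corollary 1.** Let $\underline K_i=\min_tK_{i,t}$, and let $\Gamma$ satisfy $K_{i,t}\le\Gamma\underline K_i$ for all $i,t$. Fix $w$ with $\psi=\Psi(w)<\infty$. Take $J=\lceil\log_2(2+(D+\sigma)/\psi)\rceil$ and short epochs of $L=\lfloor T/(8\Gamma JM)\rfloor$ rounds. If $\Gamma^2J\psi\le10^{-4}\sigma$ and $L\underline K_i>2B_i$ for all $i$, then
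$$\|\hat\theta-\theta^*\|_{L^2}\le81\,\Psi(w).$$
For the minimizer in (1), this bound is $81\rho$.

**Remark 2.** The ratio between the speeds of different agents is unrestricted. With $w=u$, the mean squared error is $\mathcal O\big(\frac{\sigma^2}{\mu^2N^2}\sum_i\frac{\tau_i}{n_i}\big)$ whatever $\beta$ and $\kappa$ are, and WRTD makes $\mathcal O(J/\mu)$ exchanges. To choose weights that are optimal up to a constant, the totals $n_i$ are needed only up to a constant.

For the lower bound, fix $\gamma$. Let $\mathcal C$ be the class of all instances, of any dimension, that satisfy Assumptions 1–3 and $\|\theta^*\|\le\sigma$. The last condition is automatic for the usual noise bound $\sigma=2(\max|r|+2\|\theta^*\|)$. We normalize $\ell<1$, which can always be arranged by halving the features.

**Theorem 2 (Minimax Error).** For every schedule and all $\sigma>0$, $\beta\ge1$, $\kappa\ge0$ and $0<\mu\le\ell<1$,
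$$\frac1{46}\min\{\sigma,\rho\}\ \le\ \inf_{\hat\theta}\sup_{\mathcal C}\|\hat\theta-\theta^*\|_{L^2}\ \le\ 60\min\{\sigma,\rho\}.$$
The infimum is over all estimators, including those that see every raw sample.

**Theorem 3 (Unknown Heterogeneity).** Let $c_i=\tau_i/n_i$, $\Lambda=1+\log_2(\sum_ic_i/\min_ic_i)$ and $p\in(0,1)$. There is an estimator that does not use $\beta,\kappa,\mu,\ell$ and that, on every instance of every class $\mathcal C$ with noise level $\sigma$, satisfies
$$\|\hat\theta-\theta^*\|\le280\sqrt{\Lambda/p}\;\rho$$
with probability at least $1-p$.

**Remark 3.** The upper bounds in Theorems 2 and 3 use one upload of $\mathcal O(d^2)$ numbers per agent. Corollary 1 attains the rate $\rho$ with $\mathcal O(d)$ resources, under its two burn-in conditions. The class $\mathcal C$ restricts rewards only through the noise level, and the hard instances have large rewards at states with small features.

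**Corollary 2 (Closed Forms).**

(a) If $\beta=1$, then
$$\mu^2\rho^2\asymp\Big(\sum_i\frac1{\sigma^2c_i+N\kappa^2}\Big)^{-1}-\kappa^2 .$$

(b) Suppose that a fraction $q\in(0,1)$ of the agents have $c_i=c_{\rm s}$ and the rest have $c_i=c_{\rm f}\le c_{\rm s}$. Put
$$\xi=\min\Big\{\sqrt{(\beta^2-1)\tfrac q{1-q}},\ \big(\tfrac\ell\mu-1\big)\tfrac q{1-q}\Big\}.$$
Then
$$\mu^2\rho^2\asymp\min\left\{\frac{\sigma^2\big(qc_{\rm s}+(1-q)c_{\rm f}\big)}N,\ \frac{\sigma^2c_{\rm f}/N+q\kappa^2}{(1-q)(1-\xi)_+^2}\right\}.$$
The second entry is finite exactly when $q<q^*:=\max\{1/\beta^2,\ \mu/\ell\}$.

**Remark 4.** In (a), the effective sample size per agent moves from the arithmetic mean of the $n_i/\tau_i$ at $\kappa=0$ to their harmonic mean as $\kappa\to\infty$. In (b), the two entries correspond to weighting all agents equally and to dropping the stragglers.

We now turn to HFTD. It performs $K_{i,t}$ local TD steps of size $\alpha$ from $\bar\theta^{t-1}$. With $d_i^t$ the mean of agent $i$'s directions and $\bar K_t=\frac1N\sum_iK_{i,t}$, it sets $\bar\theta^{t}=\bar\theta^{t-1}+\alpha\bar K_t\frac1N\sum_id_i^t$.

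**Proposition 1 (Lower Bound for HFTD).** Let $\mu\le1-\gamma$. There is an instance with identical environments on which, for every schedule and every $\alpha\in(0,1/\mu]$, HFTD started at distance $D>0$ from $\theta^*$ satisfies
$$\mathbb E\|\bar\theta^T-\theta^*\|^2\ge\Big(\frac1{D^2}+\frac{\mu^2N}{\sigma^2}\sum_{t=1}^T\frac1{\hat K_t}\Big)^{-1}.$$

### 4.2 Markovian Sampling

Each agent now follows a single trajectory. The initial states are independent and otherwise arbitrary.

**Assumption 4 (Mixing).** For integers $\tau_i\ge1$,
$$\max_{s,s'}\|P_i^{\tau_i}(s,\cdot)-P_i^{\tau_i}(s',\cdot)\|_{TV}\le\tfrac12 .$$
Moreover, Assumption 1 holds conditionally on every current state $s$.

**Theorem 4 (Markovian Sampling).** Add Assumption 4 to the hypotheses and to the definition of $\mathcal C$. Then Theorem 1 and Corollary 1 hold with $B_i=\tau_i\lceil\frac12\log_2(NM)\rceil$. Theorems 2 and 3 hold whenever $n_i\ge\tau_i\log_2(4N)$ for all $i$. All constants are unchanged.

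**Remark 5.** Slow mixing and slow computation affect the minimax error in the same way, through $n_i/\tau_i$. No logarithmic factor is lost in the rate.

### 4.3 Technical Differences of the Analysis

The proof in [HFTD] uses uniform weights to cancel the heterogeneity term. Unequal weights create a bias, and they can also make $\sum_iw_iA_i$ nearly singular. Lemma 1 reduces this second effect to the scalar program $G(w)$, although the matrices are not symmetric.

HFTD uses each round both to estimate the TD direction and to move the iterate. WRTD separates these tasks. Its final phase solves a linear system whose noise is proportional to the error of $\tilde\theta$, so two errors of order $\sqrt W$ multiply.

For the lower bound, we dualize (1) and show that the dual solution can be taken positive. Positivity is what allows it to be realized by Markov reward processes.

## 5 Examples

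We illustrate the results analytically, under I.I.D. sampling.

**Rotating stragglers.** Let $N$ be even, $T$ be divisible by 4, and $D=\sigma$. Half of the agents take $K$ steps per round and the others take one. The halves exchange roles at time $T/2$.

Since $\hat K_t\ge1/2$, HFTD has mean squared error at least $\sigma^2/(1+2\mu^2NT)$ on the instance of Proposition 1.

Run WRTD with $w=u$, $J=\lceil\log_2(\mu^2NT)\rceil$ and short epochs of $\lfloor T/(4JM)\rfloor$ rounds, assuming $T\ge4JM$. Then $V_0\le4/(NKT)$ and $W\le8JM/(NT)$. Once $\mu^2NT$ exceeds a universal constant, (2) gives
$$\mathbb E\|\hat\theta-\theta^*\|^2\lesssim\frac{\sigma^2}{\mu^2NKT}+\frac{\sigma^2J^2}{(\mu^2NT)^2}.$$
This holds for arbitrarily heterogeneous environments. The gain over HFTD is of order at least $\min\{K,\mu^2NT/J^2\}$.

**Persistent stragglers.** Let $\kappa=0$, so that all agents have the same fixed point. A fraction $q$ of the agents always take one step, and the others take $K$.

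If $q<q^*$, the minimax squared error decays like $1/K$. If $q\ge q^*$, then $\rho^2\gtrsim q\sigma^2/(\mu^2NT)$ for every $K$. In that case the stragglers may hold essentially all the information about a feature.

## 6 Conclusion and Future Work

We determined the minimax error of federated TD learning under environment and computation heterogeneity, and attained it with a single-pass algorithm after an explicit burn-in. The constants are not optimized. We do not know whether the term $\sigma MW$ in (2) is necessary with $\mathcal O(d)$ memory, or whether the factor $\Lambda$ in Theorem 3 can be reduced.

## Appendix

Sections A–D treat both sampling models at once, so they also prove Theorem 4.

## A Proof of Theorem 1

### A.1 Preliminaries

Write $A_w=\sum_iw_iA_i$, $\bar g_w=\sum_iw_i\bar g_i$ and $\mu_w=\mu G(w)$.

**Lemma 1.** For every probability vector $w$:

(a) $\|A_wx\|\ge\mu_w\|x\|$ for all $x$;

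(b) $\|\bar g_w(\theta^*)\|\le\kappa\chi(w)$;

(c) $\|I-A_w\|\le1$.

*Proof.* (a) We may assume $G(w)>0$ and $x\ne0$. Put $a_i=\langle A_ix,\bar Ax\rangle/\|\bar Ax\|^2$. These numbers have mean one, and $|a_i|\le\|A_ix\|/\|\bar Ax\|$. Assumptions 2 and 3 give $a\in\mathcal A$. Hence $\|A_wx\|\ge\langle w,a\rangle\|\bar Ax\|\ge\mu_w\|x\|$.

(b) Since $\bar g(\theta^*)=0$, we have $\bar g_w(\theta^*)=\sum_i(w_i-1/N)\bar g_i(\theta^*)$. Apply Cauchy–Schwarz and $\chi(w)^2=N\|w-u\|^2$.

(c) This is a standard computation. With $f=\phi^\top x$, stationarity gives
$$\|A_ix\|^2\le\mathbb E\big(f(s)-\gamma f(s')\big)^2=2x^\top A_ix-(1-\gamma^2)\mathbb Ef(s)^2\le2x^\top A_ix .$$
So $\|I-A_i\|\le1$, and (c) follows by convexity. ∎

**Lemma 2.** Let $\mathcal F$ be the history before an epoch. Let $F_i$ be $\mathcal F$-measurable functions of a transition, with values in a Euclidean space and stationary mean zero. Suppose $\mathbb E\|F_i(O)\|^2\le S^2$, conditionally on every $s$ in the Markovian case. Let $X_i$ be the average of $F_i$ over the $m_i$ samples that follow the burn-in $B_i$. Then, conditionally on $\mathcal F$, the $X_i$ are independent and
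$$\mathbb E\|X_i\|^2\le\frac{9S^2\tau_i}{m_i},\qquad\|\mathbb EX_i\|\le3S\sqrt{\frac{\tau_i}{m_iNM}} .$$
Consequently, with $X=\sum_iw_iX_i$ and $v=\sum_iw_i^2\tau_i/m_i$,
$$\mathbb E\|X-\mathbb EX\|^2\le9S^2v,\qquad\|\mathbb EX\|\le3S\sqrt{v/M},\qquad\mathbb E\|X\|^2\le18S^2v.\tag{3}$$

*Proof.* The I.I.D. case is immediate. In the Markovian case, drop the index $i$ and set $f(s)=\mathbb E[F(O)\mid s]$. Then $\|f(s)\|\le S$ and $\pi f=0$, so $\|P^kf(s)\|\le2S\,2^{-\lfloor k/\tau\rfloor}$.

For $j<k$, the Markov property gives
$$|\mathbb E\langle F(O_j),F(O_k)\rangle|=|\mathbb E\langle F(O_j),P^{k-j-1}f(s_{j+1})\rangle|\le2S^2\,2^{-\lfloor(k-j-1)/\tau\rfloor}.$$
Since $\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}=2\tau$, the second moment is at most $S^2(1+8\tau)/m$.

The mean has norm at most $2S\,2^{-B/\tau}\min\{1,2\tau/m\}$. Now use $2^{-B/\tau}\le(NM)^{-1/2}$ and $\min\{1,x\}\le\sqrt x$.

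Finally, (3) follows from independence and Cauchy–Schwarz. ∎

Since $\|A(O)\|_F\le2$, the lemma applies to the following functions:

- $g(\theta;O)-\bar g_i(\theta)$, with $S=\sigma+4\|\theta-\theta^*\|$;
- $(A(O)-A_i)x$, with $S=4\|x\|$;
- $A(O)-A_i$ in the Frobenius norm, with $S=4$.

### A.2 Per-Stage Progress

Put $\zeta=6\sqrt{MW}$, so that $\zeta\le1/8$.

**Lemma 3.** Let $x$ and $S_0\ge0$ be square integrable and determined before a phase of $J$ stages. Suppose that throughout the phase $H_e(\theta_k)=A_w(x-\theta_k)+\eta_k$, where $\eta_k$ satisfies (3) conditionally on the past, with $v\le W$ and $S=S_0+4\|\theta_k-x\|$. Then the input and output of the phase satisfy
$$\|\theta_{\rm out}-x\|_{L^2}\le2^{-J}\|\theta_{\rm in}-x\|_{L^2}+\zeta\|S_0\|_{L^2}.$$

*Proof.* Consider one stage. Set $\Delta_k=\theta_k-x$ and $Q=I-A_w$, so that $\Delta_{k+1}=Q\Delta_k+\eta_k$. Let $U=\max_{k\le M}\|\Delta_k\|_{L^2}$, which is finite, and $\bar S=\|S_0\|_{L^2}+4U$.

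Split each $\eta_k$ into its conditional mean and a martingale difference. For deterministic matrices with $\|C_k\|\le1$, (3) gives
$$\Big\|\sum_{k<M}C_k\eta_k\Big\|_{L^2}\le M\cdot3\bar S\sqrt{W/M}+3\bar S\sqrt{MW}=\zeta\bar S.\tag{4}$$

Unrolling the recursion and using Lemma 1(c), we get $U\le\|\Delta_0\|_{L^2}+\zeta\bar S$. As $\zeta\le1/8$, this yields $\bar S\le2\|S_0\|_{L^2}+8\|\Delta_0\|_{L^2}$.

Summing the recursion gives
$$A_w\sum_{k<M}\Delta_k=(I-Q^M)\Delta_0+\sum_{k<M}(I-Q^{M-1-k})\eta_k .$$
By Lemma 1(a), the bound $\mu_wM\ge8$ and (4),
$$8\Big\|\frac1M\sum_{k<M}\Delta_k\Big\|_{L^2}\le2\|\Delta_0\|_{L^2}+2\zeta\bar S\le4\|\Delta_0\|_{L^2}+4\zeta\|S_0\|_{L^2}.$$
Divide by 8 and iterate over the $J$ stages. ∎

### A.3 Final Bound

Let $\theta_w$ be the root of $\bar g_w$. Lemma 1 gives $d_w:=\|\theta_w-\theta^*\|\le\kappa\chi(w)/\mu_w$.

*First phase.* Lemma 3 with $x=\theta_w$ and $S_0=\sigma+4d_w$ gives
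$$P:=\|\tilde\theta-\theta_w\|_{L^2}\le2^{-J}(D+d_w)+\zeta(\sigma+4d_w)\le2^{-J}D+\zeta\sigma+d_w .$$

*Long epoch.* Define $x=\tilde\theta+A_w^{-1}y$. Then $x-\theta_w=A_w^{-1}(y-\bar g_w(\tilde\theta))$. With $\nu=5\sqrt{V_0}/\mu_w\le1$, (3) gives
$$\|x-\theta_w\|_{L^2}\le\nu(\sigma+4d_w+4P).$$

*Last phase.* Let $\hat A_e$ be the weighted empirical mean of $A(O)$ in epoch $e$. Then
$$H_e(\theta)=A_w(x-\theta)-(\hat A_e-A_w)(\theta-\tilde\theta).$$
So Lemma 3 applies with $S_0=4\|x-\tilde\theta\|$, and
$$\|\hat\theta-x\|_{L^2}\le(2^{-J}+4\zeta)\big(\|x-\theta_w\|_{L^2}+P\big).$$

Since $2^{-J}+4\zeta\le1$, the triangle inequality gives
$$\begin{aligned}\|\hat\theta-\theta^*\|_{L^2}&\le d_w+2\nu(\sigma+4d_w+4P)+(2^{-J}+4\zeta)P\\&\le18d_w+3\nu\sigma+4\zeta^2\sigma+9\cdot2^{-J}(D+\sigma).\end{aligned}$$
Substituting for $d_w$, $\nu$ and $\zeta$ proves (2). ∎

## B Proof of Corollary 1

The hypothesis forces $L\ge1$, so $L\ge T/(16\Gamma JM)$. Also $T\underline K_i\le n_i\le\Gamma T\underline K_i$. In every short epoch, therefore,
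$$m_{i,e}\ge L\underline K_i/2\ge n_i/(32\Gamma^2JM).$$
The short epochs use at most $2JML\Gamma\underline K_i\le n_i/4$ samples, and $B_i\le n_i/16$. Hence $V_0\le2V(w)$.

Using $M\le10/\mu_w$ and $\sqrt{V(w)}/\mu_w\le\psi/\sigma\le10^{-4}$, we obtain
$$MW\le3200\,\Gamma^2J\psi^2/\sigma^2\le0.32\,\psi/\sigma .$$
Both conditions of Theorem 1 follow. The right side of (2) is then at most $(18\sqrt2+46.08+9)\psi\le81\psi$. ∎

## C Proof of Theorem 2

### C.1 Upper Bound

Treat the whole run as one epoch, with the burn-in that corresponds to $M=1$. Then $m_i\ge n_i/2$. Let $\hat g_i,\hat A_i$ be the empirical means of agent $i$, and let $\hat g_w,\hat A_w$ be their weighted sums.

For any $\theta$ with $\|\theta\|\le\sigma$, Lemma 1(a) and $\|\theta-\theta^*\|\le2\sigma$ give
$$\mu_w\|\theta-\theta^*\|\le\|\hat g_w(\theta)\|+\|\hat g_w(\theta^*)\|+2\sigma\|\hat A_w-A_w\|_F.\tag{5}$$

Take $w$ optimal in (1), and let $\hat\theta$ minimize $\|\hat g_w\|$ over this ball. Then $\|\hat g_w(\hat\theta)\|\le\|\hat g_w(\theta^*)\|$. By Lemma 1(b) and (3), the right side of (5) at $\hat\theta$ has $L^2$ norm at most
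$$2\kappa\chi(w)+(12+48)\sigma\sqrt{V(w)} .$$
So the error is at most $60\rho$. The estimator $0$ has error at most $\sigma$.

### C.2 A Positive Dual Solution

Put $v_i=\sigma^2\tau_i/n_i$ and $\mathcal D=\{\delta\in\mathbb R^N:\sum_i\delta_i=0,\ \frac1N\sum_i\delta_i^2\le\kappa^2\}$.

**Lemma 4.** There are $a\in\mathcal A$ with positive entries and $\delta\in\mathcal D$ such that $h=\mu\rho\,a+\delta$ satisfies $\sum_ih_i^2/v_i\le2$.

*Proof.* Let $\mathcal E=\{y:\sum_iy_i^2/v_i\le1\}$. For every probability vector $w$, (1) gives
$$\max_{y\in\mathcal E,\ \delta\in\mathcal D,\ a\in\mathcal A}\langle w,\,y-\delta-\mu\rho a\rangle=\sigma\sqrt{V(w)}+\kappa\chi(w)-\mu\rho\,G(w)\ge0 .$$
All the sets involved are compact and convex. By the bilinear minimax theorem, some triple satisfies $y\ge\mu\rho a+\delta$ coordinatewise.

Hence the compact set of pairs $(a,\delta)\in\mathcal A\times\mathcal D$ with $\sum_i(h_i)_+^2/v_i\le1$ is nonempty. Choose a pair in it that minimizes $\|a\|^2+\|\delta\|^2$.

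Suppose $h_i<0$. The mean of $h$ is $\mu\rho>0$, so some $h_j>0$. Move $(a,\delta)$ slightly toward the pair obtained by exchanging coordinates $i$ and $j$. The result lies in $\mathcal A\times\mathcal D$, by convexity and symmetry. No positive part of $h$ increases, while the norm strictly decreases. This contradiction shows that $h\ge0$.

Suppose next that $a_i<0$. Then $\delta_i>0$, so some $\delta_j<0$, and $h_j\ge0$ forces $a_j>0$. Add $\epsilon(1,-1,-\mu\rho,\mu\rho)$ to $(a_i,a_j,\delta_i,\delta_j)$. For small $\epsilon>0$, this preserves $h$ and both sums, and moves all four entries toward zero. This contradiction shows that $a\ge0$.

Finally, replace $a$ by $(1-\epsilon)a+\epsilon\mathbf 1$ with $\epsilon>0$ small. ∎

### C.3 Two Hard Instances

Let $t=\frac1{32}\min\{1,\sigma/\rho\}$ and $\bar z_i=4th_i/\sigma$. Since $n_i\ge\tau_i$, Lemma 4 gives $|\bar z_i|<1/2$.

We have $0<\mu a_i\le\ell<1$. Choose $f_0>0$ with $f_0^2<\min_i\mu a_i$. Then there is a symmetric law $\nu_i$, with full support on $\{\pm f_0,\pm1\}$, whose second moment is $\mu a_i$.

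The states are pairs $(f,z)\in\{\pm f_0,\pm1\}\times\{\pm1\}$. The feature is $f$ and the reward is $\sigma z/(4f)$. At each step, agent $i$ redraws $f$ from $\nu_i$. Independently, with probability $1/\tau_i$, it redraws $z$ from the law with mean $\pm\bar z_i$. The sign labels the instance, and the chains start in stationarity.

All transition probabilities are positive. The mixing condition holds because $(1-1/\tau_i)^{\tau_i}\le1/2$. Successive features are independent and centered, so
$$A_i=\mu a_i,\qquad b_i=\pm th_i,\qquad\theta^*=\pm t\rho,\qquad\bar g_i(\theta^*)=\pm t\delta_i .$$
Thus Assumptions 2 and 3 hold, and $|\theta^*|\le\sigma/32$. For every transition,
$$|g(\theta^*;O)-\bar g_i(\theta^*)|\le\sigma/2+2|\theta^*|\le\sigma .$$
Both instances therefore belong to $\mathcal C$.

Reveal the redraw times to the estimator. These times and the features have the same law in both instances. In either sampling model, agent $i$ makes at most $2n_i/\tau_i$ draws of $z$ in expectation. Each draw contributes Kullback–Leibler divergence $\bar z_i\log\frac{1+\bar z_i}{1-\bar z_i}\le4\bar z_i^2$. The total divergence is therefore at most
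$$128\,t^2\sum_ih_i^2/v_i\le1/4 .$$

By Pinsker's inequality, the two laws of the data are within total variation distance $1/2$. Since $(x-t\rho)^2+(x+t\rho)^2\ge2t^2\rho^2$ for all $x$, the average of the two mean squared errors is at least $t^2\rho^2/2$. As $32\sqrt2<46$, the lower bound follows. ∎

## D Proof of Theorem 3

We use the empirical means of Section C.1 and a selection rule in the spirit of Lepskii (1991).

Order the agents so that $c_1\le\dots\le c_N$, and let $\mathcal W$ be the set of nonincreasing probability vectors. Sorting $w$ in this order preserves $\chi$ and $G$ and does not increase $V$. So the minimum in (1) is attained in $\mathcal W$.

Apply Lemma 2 to
$$X_i=\big(\hat g_i(\theta^*)-\bar g_i(\theta^*),\ \sigma(\hat A_i-A_i)\big),\qquad S^2=17\sigma^2 .$$
Put $Y_k=\sum_{i\le k}(X_i-\mathbb EX_i)$, $U_k=\sum_{i\le k}c_i$ and $I_j=\{k:2^j\le U_k/U_1<2^{j+1}\}$. At most $\Lambda$ of the sets $I_j$ are nonempty. Since $\mathbb E\|Y_k\|^2\le18S^2U_k$, Doob's inequality gives
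$$\mathbb EZ^2\le144S^2\Lambda,\qquad\text{where }Z^2=\sum_{j:\,I_j\ne\emptyset}\frac{\max_{k\in I_j}\|Y_k\|^2}{2^jU_1}.$$

For $w\in\mathcal W$, let $d_k=w_k-w_{k+1}\ge0$, with $w_{N+1}=0$. Then $\sum_iw_i(X_i-\mathbb EX_i)=\sum_kd_kY_k$, and
$$V(w)=\sum_{k,l}d_kd_lU_{\min(k,l)}\ge\sum_j2^jU_1\Big(\sum_{k\in I_j}d_k\Big)^2 .$$
Cauchy–Schwarz gives $\|\sum_kd_kY_k\|\le Z\sqrt{V(w)}$. Also $\|\sum_iw_i\mathbb EX_i\|\le3S\sqrt{2V(w)}$ by (3).

Set $z=70\sqrt{\Lambda/p}$. By Markov's inequality, with probability at least $1-p$,
$$\Big\|\sum_iw_iX_i\Big\|\le z\sigma\sqrt{V(w)}\quad\text{for all }w\in\mathcal W.\tag{6}$$

The estimator chooses a pair $(\hat\theta,\hat\kappa)$ with $\hat\kappa\ge0$ as small as possible, subject to $\|\hat\theta\|\le\sigma$ and
$$\|\hat g_w(\hat\theta)\|\le z\sigma\sqrt{V(w)}+\hat\kappa\chi(w)\quad\text{for all }w\in\mathcal W .$$
It returns $0$ if no such pair exists.

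On the event (6), the pair $(\theta^*,\kappa)$ is feasible by Lemma 1(b), so $\hat\kappa\le\kappa$. At the optimal $w$, (5) then gives
$$\mu_w\|\hat\theta-\theta^*\|\le4z\sigma\sqrt{V(w)}+2\kappa\chi(w).$$
Hence $\|\hat\theta-\theta^*\|\le4z\rho$. ∎

## E Proof of Corollary 2

(a) Here $\mathcal A=\{\mathbf 1\}$ and $G\equiv1$. So $\mu^2\rho^2$ is within a factor 2 of
$$\min_w\sum_iw_i^2(\sigma^2c_i+N\kappa^2)-\kappa^2 .$$
The minimizer is $w_i\propto(\sigma^2c_i+N\kappa^2)^{-1}$, which gives the formula.

(b) Let $R(w)$ be the numerator of $\Psi(w)$, and let $u'$ be uniform on the fast agents. The function $R$ is convex and $G$ is concave. Both are invariant under permutations within each group. We may therefore take $w=yu+(1-y)u'$ with $0\le y\le1/q$.

By the same symmetry, $G(u')$ is attained by a vector equal to $1+x$ on the slow agents and $1-xq/(1-q)$ on the fast ones, with $x\ge0$. The constraints read $x^2q/(1-q)\le\beta^2-1$ and $1+x\le\ell/\mu$. Hence
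$$G(u')=1-\xi,\qquad V(u')=\frac{c_{\rm f}}{(1-q)N},\qquad\chi(u')^2=\frac q{1-q}.$$

As a function of $y$, $V$ is convex and has derivative $2q(c_{\rm s}-c_{\rm f})/N\ge0$ at $y=1$. So $\Psi(w)\ge\Psi(u)$ for $y\ge1$.

For $y\le1$, we have
$$G(w)=y+(1-y)G(u'),\qquad\chi(w)=(1-y)\chi(u'),\qquad V(w)\ge y^2V(u)+(1-y)^2V(u').$$
Therefore
$$\sqrt2\,R(w)\ge yR(u)+(1-y)R(u')\ge\mu G(w)\min\{\Psi(u),\Psi(u')\}.$$
Thus $\rho\asymp\min\{\Psi(u),\Psi(u')\}$, which is the stated formula. Solving $\xi<1$ gives $q<q^*$. ∎

## F Proof of Proposition 1

Take a single state with $(1-\gamma)\phi^2=\mu$, and independent rewards with $\phi r=\mu\theta^*+\eta$, where $\eta=\pm\sigma$ with equal probability. Let $e_t=\bar\theta^t-\theta^*$.

Solving the local recursion in round $t$, with $K=K_{i,t}$, gives
$$d_i^t=\frac1K\sum_{k<K}(1-\alpha\mu)^{K-1-k}(\eta_{i,k}-\mu e_{t-1}).$$
Put $\omega_i=\frac1K\sum_{k<K}(1-\alpha\mu)^k$ and $\bar\omega=\frac1N\sum_i\omega_i$. By Cauchy–Schwarz, the conditional variance of $d_i^t$ is at least $\sigma^2\omega_i^2/K_{i,t}$.

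Both $\omega_i^2$ and $1/K_{i,t}$ are nonincreasing in $K_{i,t}$. Chebyshev's sum inequality and Jensen's inequality therefore give $\frac1N\sum_i\omega_i^2/K_{i,t}\ge\bar\omega^2\hat K_t$.

With $x=\alpha\bar K_t\mu\bar\omega$, it follows that
$$\mathbb Ee_t^2\ge(1-x)^2\,\mathbb Ee_{t-1}^2+x^2\,\frac{\sigma^2\hat K_t}{\mu^2N}\ge\Big(\frac1{\mathbb Ee_{t-1}^2}+\frac{\mu^2N}{\sigma^2\hat K_t}\Big)^{-1},$$
where the last step minimizes over $x$. Take reciprocals and sum over $t$. ∎
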